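# Sign-Symmetric Regression Priors in Gaussian Graphical Models: A Classification and a de Finetti Theorem for Inverse Wishart Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract:** Shrinkage priors for a Gaussian precision matrix are often built from regressions of one variable on others, and they usually treat a coefficient and its negative alike. We determine which proper priors have this symmetry in the regression of every node on the rest, assuming neither a density nor independence. They are the mixtures of block diagonal laws with fixed diagonal in which each standardized block is either uniform given its determinant, or uniform on a finite set of Gram matrices of roots of a finite reflection group. If the symmetry also holds in every marginal model, as it does for an order-invariant sign-symmetric Cholesky prior, then every component of the graph is complete or a path on three nodes. For an infinite sequence of variables with a connected covariance graph, symmetry in every finite marginal characterizes the mixtures of inverse Wishart distributions over the degrees of freedom and a diagonal scale. This is a converse to the construction of Kundu, Baladandayuthapani and Mallick (2013).

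## 1. INTRODUCTION

Gaussian graphical models describe the dependence among measurements $x_1,\dots,x_p$ through the zeros of the precision matrix $\Omega=\Sigma^{-1}$. For large $p$ this matrix must be regularized, and a common device is to rewrite the model as a set of regressions. One may regress each variable on all the others (Meinshausen and Bühlmann, 2006), or on its predecessors in a chosen order, which gives the modified Cholesky decomposition (Pourahmadi, 1999). The lasso (Huang et al., 2006), the nested lasso (Levina et al., 2008), and the usual spike-and-slab and global-local priors depend on the coefficients only through their absolute values. Applied to a Cholesky factor, they generally also depend on the order of the variables.

Kundu, Baladandayuthapani and Mallick (2013) found an exception. They considered
$$
\Sigma\mid D\sim \mathcal{IW}(b,D),\qquad D=\mathrm{diag}(d_1,\dots,d_p),\qquad d_k\sim\mathcal G_k, \tag{1}
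$$
a family that also contains the prior of Huang and Wand (2013). Under inverse gamma mixing they showed that (1) is a group lasso prior on the Cholesky factor, whichever order is used. They also noted that separately specified nodewise models need not come from any joint distribution. This raises the converse question. Which joint priors give sign-symmetric coefficients at every node, or in every order? In particular, could a suitable hierarchy of hyperpriors make a sparse Cholesky prior order invariant?

The closest statistical result we know is that of Geiger and Heckerman (2002). For $p\ge3$ they showed that a prior with a density is Wishart if the parameters of marginal and conditional models are independent for every splitting of the variables. Mixing over hyperparameters generally destroys this independence, so their theorem does not address (1). Sign symmetry, by contrast, is preserved under all mixing.

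Our question is also one about invariant measures of a group action. For $p=3$ the action agrees, up to signs, with that of the Vieta involutions on a Markov cubic surface. Its invariant measures are described by Cantat, Dupont and Martin-Baillon (2024, Corollary 3.3), building on Goldman (1997). Finite orbits of the related braid group action on reflections were studied by Dubrovin and Mazzocco (2000), Stefanov (2004) and Michel (2006). We are not aware of a classification of the invariant measures for larger $p$.

In summary, we obtain: (1) all priors that are sign symmetric in every nodewise regression, for every $p$; (2) all priors that are sign symmetric in every Cholesky order; (3) the form of the estimator under any continuous, order-invariant and sign-symmetric Cholesky penalty; and (4) a de Finetti theorem. The last states that a prior on an infinite connected covariance matrix is sign symmetric in every finite marginal exactly when it is of the form (1), with an arbitrary joint law for $(b,D)$.

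Section 2 treats nodewise regressions, Section 3 treats Cholesky regularization, and Section 4 gives the de Finetti theorem. Section 5 is a discussion, and the proofs are in the Appendix.

## 2. SIGN-SYMMETRIC PRIORS FOR PRECISION MATRICES

### 2.1. Nodewise symmetry

A prior means a Borel probability measure on positive definite matrices. We write $M_A$ for the principal submatrix of $M$ indexed by $A$, and $M_{-j}$ for $M$ without row and column $j$. The graph of a symmetric matrix joins $i$ and $j$ when their entry is nonzero. Its components are the *blocks* of the matrix, which is *connected* if there is only one. The matrices $\Sigma$ and $\Omega$ have the same blocks.

The regression of $x_j$ on the other variables has coefficients $\beta_{ji}=-\omega_{ji}/\omega_{jj}$ and residual precision $\omega_{jj}$. The triple $(\Sigma_{-j},\omega_{jj},\boldsymbol\beta_j)$ parametrizes $\Sigma$. The *flip* $F_{ji}$ changes the sign of $\beta_{ji}$ and fixes the rest of this triple.

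**Definition:** A prior is *nodewise symmetric* if it is invariant under every $F_{ji}$, $i\ne j$.

Write $\Omega$ as the Gram matrix of vectors $v_1,\dots,v_p$, and let $v_{i|j}$ be the component of $v_i$ orthogonal to $v_j$. Then $v_i=v_{i|j}-\beta_{ji}v_j$, and $\Sigma_{-j}^{-1}$ is the Gram matrix of the $v_{i|j}$. Hence $F_{ji}$ replaces $v_i$ by $s_jv_i$, where $s_j$ is the reflection in the hyperplane orthogonal to $v_j$.

Let $R$ be the correlation matrix with entries $r_{ij}=\omega_{ij}/\sqrt{\omega_{ii}\omega_{jj}}$. The flip changes only row and column $i$ of $R$, by
$$
r_{ik}\longmapsto r_{ik}-2r_{ij}r_{jk},\qquad k\ne i. \tag{2}
$$
It is an involution that acts within one block. It therefore preserves the diagonal of $\Omega$, the partition into blocks, and the determinant of each block. *Orbits* always refer to the group generated by the flips.

### 2.2. Two families of examples

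**Continuous blocks:** For $q\ge2$ and $0<\delta<1$, define a law $U_{q,\delta}$ on $q\times q$ correlation matrices $R=LL'$, with $L$ lower triangular, as follows. Draw $(y_2,\dots,y_q)$ from the simplex $\{y_k>0,\ \sum y_k=\log(1/\delta)\}$ with density proportional to
$$
\prod_{k=2}^q(e^{y_k}-1)^{(k-3)/2}. \tag{3}
$$
Set $l_{11}=1$ and $l_{kk}=e^{-y_k/2}$. Draw the vectors $(l_{k1},\dots,l_{k,k-1})$ independently and uniformly from the spheres of squared radius $1-l_{kk}^2$. For $q=2$ this gives $r_{12}=\pm\sqrt{1-\delta}$ with equal probability.

**Lemma 1:** $U_{q,\delta}$ is a version, weakly continuous in $\delta$, of the law of a Lebesgue-uniform correlation matrix given $\det R=\delta$. It is invariant under flips and permutations, and its support is $\{\det R=\delta\}$. For $q\ge3$, no off-diagonal entry has an atom.

The LKJ distributions (Lewandowski et al., 2009) are thus mixtures of $U_{q,\delta}$ over $\delta$.

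**Root blocks:** A *root matrix* is a connected correlation matrix of size $q\ge3$ whose reflections $s_1,\dots,s_q$ generate a finite group. By Coxeter (1934), this group has type $A_q$, $B_q$, $D_q$, $E_6$, $E_7$, $E_8$, $F_4$, $H_3$ or $H_4$. There are therefore finitely many root matrices of each size. Flips permute them, because a flip does not change the generated group.

For example, draw a uniform spanning tree on $q+1$ vertices, and label and orient its edges at random. If edge $k$ goes from $a$ to $c$, put $v_k=(e_a-e_c)/\sqrt2$. This is a uniform ordered basis of roots of type $A_q$, so the resulting prior is nodewise symmetric. Its graph is the line graph of the tree, and every nonzero partial correlation is $\pm1/2$.

### 2.3. The classification

Call a prior *elementary* if it has the following three properties:

* the diagonal of $\Omega$ and the partition into blocks are fixed;
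* the blocks of $R$ are independent;
* each block of size $q\ge2$ has a law $U_{q,\delta}$, or is uniform on one orbit of root matrices.

**Theorem 1:** A prior is nodewise symmetric if and only if it is a mixture of elementary priors.

**Corollary 1:** A prior with a Lebesgue density for $\Omega$ is nodewise symmetric if and only if the density is, almost everywhere, a function of $(\omega_{11},\dots,\omega_{pp},\det\Omega)$.

**Remark 1:** A nodewise symmetric density cannot distinguish a sparse matrix from a dense one with the same diagonal and determinant. Without a density, a missing edge inside a connected component is possible only if the partial correlations of that component come from a root system.

## 3. ORDER-INVARIANT CHOLESKY REGULARIZATION

### 3.1. Priors

For a given order of the variables, write
$$
x_j=-\sum_{k<j}t_{jk}x_k+\epsilon_j,\qquad \epsilon_j\sim N(0,1/u_j). \tag{4}
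$$
Then $\Omega=Z'Z$, where $Z$ is lower triangular with $z_{jj}=u_j^{1/2}$ and $z_{jk}=u_j^{1/2}t_{jk}$. The normalized columns of $Z$ are the rows of the Cholesky factor $L$ of $R$ for the reversed order.

A prior is *Cholesky symmetric* in this order if it is unchanged when any one $t_{jk}$ changes sign, with all other parameters in (4) held fixed. A prior that is Cholesky symmetric in one order and invariant under relabeling is Cholesky symmetric in every order.

A prior is *hereditarily symmetric* if the law of $\Sigma_A$ is nodewise symmetric for every finite set $A$ of variables. Cholesky symmetry in every order implies this: place $A\setminus\{j\}$ first and $j$ next.

**Theorem 2:** (a) Under a hereditarily symmetric prior, almost surely no block of size at least four is a root matrix. Hence every component of the graph of $\Omega$ is almost surely complete or a path on three nodes.

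(b) A prior is Cholesky symmetric in every order if and only if it is invariant under the maps $x_k\mapsto-x_k$ and is a mixture of elementary priors whose root blocks all have size three.

**Remark 2:** Root blocks of size three do occur, since the uniform law on all $3\times3$ root matrices satisfies (b). On the other hand, a graph having as a component a chain or star on four or more nodes has prior probability zero under (a). It then has posterior probability zero for every data set, whatever hyperpriors were used.

### 3.2. Penalized likelihood

**Corollary 2:** Let $\phi(\Omega)$ be a continuous real-valued penalty that is invariant under relabeling and depends on the $t_{jk}$ only through their absolute values. Let $S$ be a sample covariance matrix that is not diagonal. Then every minimizer $\hat\Omega$ of
$$
\mathrm{tr}(S\Omega)-\log\det\Omega+\phi(\Omega)
$$
is diagonal, or satisfies $\hat\Omega^{-1}=cS+E$ for a scalar $c$ and a diagonal matrix $E$.

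Every such penalty therefore multiplies all off-diagonal sample covariances by one common factor.

## 4. PRIORS THAT ARE CONSISTENT ACROSS DIMENSIONS

In high-dimensional work it is natural to ask that the prior for $p$ variables be the marginal of the prior for $p+1$. This amounts to a prior on an infinite matrix $\Sigma$ whose leading submatrices $\Sigma_p$ are positive definite.

The inverse Wishart laws have this property in the parametrization of Dawid (1981), which we use. By the Bartlett decomposition, $\Sigma_p\sim\mathcal{IW}(b,\mathrm{diag}(d_1,\dots,d_p))$ for all $p$ exactly when
$$
d_ju_j\sim\chi^2_{b+j-1},\qquad z_{jk}\sim N(0,1/d_k)\quad(k<j),\qquad\text{all independent}. \tag{5}
$$

**Theorem 3:** For a prior on an infinite covariance matrix, the following are equivalent.

(i) The prior is hereditarily symmetric, and the graph of $\Sigma$ is almost surely connected.

(ii) There are random variables $b,d_1,d_2,\ldots$ with values in $(0,\infty)$ such that, given them, $\Sigma_p\sim\mathcal{IW}(b,\mathrm{diag}(d_1,\dots,d_p))$ for every $p$.

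If in addition the prior is invariant under finite permutations of the variables, there is a random distribution $\mathcal G$ such that the $d_k$ are i.i.d. from $\mathcal G$ given $(b,\mathcal G)$.

**Remark 3:** The last statement is model (1) with a hyperprior on $(b,\mathcal G)$. For a permutation-invariant prior, the symmetry in (i) needs checking for only one coefficient in each regression (4), given its other parameters and those of the earlier regressions. The normal coefficients and the gamma residual precisions, with shapes increasing by $1/2$ at each step, are then forced.

## 5. DISCUSSION

Among connected priors that are consistent across dimensions, the mixtures of diagonal-scale inverse Wishart laws are the only ones whose regression coefficients are sign symmetric in every order. This also explains a design choice of Kundu et al. (2013), who select the graph in a separate step after fitting the model. By Theorem 2, no prior with this symmetry could produce general sparse graphs through its posterior.

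To obtain such graphs from the prior, one must give up order invariance or Cholesky symmetry. Priors placed directly on the entries of $\Omega$ typically take the second route. Our results concern exact symmetry, and we do not know how closely an approximately symmetric prior must resemble the priors found here.

## APPENDIX

**Proof of Lemma 1:** Lebesgue measure on correlation matrices equals $\prod_k l_{kk}^{q-k}$ times Lebesgue measure on the off-diagonal entries of $L$. In polar coordinates the rows are therefore independent with uniform directions, and $y_k=-\log l_{kk}^2$ has density proportional to
$$
e^{-y_k(q-k+2)/2}(1-e^{-y_k})^{(k-3)/2}=e^{-y_k(q-1)/2}(e^{y_k}-1)^{(k-3)/2}.
$$
Conditioning on $\sum y_k=\log(1/\delta)$ gives (3). Weak continuity follows by rescaling the simplex and using dominated convergence.

Permutations and flips are continuous and preserve the determinant. They also preserve Lebesgue measure, since (2) is a linear involution of row $i$ when the other entries are fixed. They thus preserve $U_{q,\delta}$ for almost every $\delta$, and by continuity for every $\delta$.

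The support is clear from the construction. For $q\ge3$, the entry $r_{q1}=l_{q1}$ is a coordinate of a uniform point on a sphere of positive radius in $\mathbb R^{q-1}$, so it has no atom. Permutation invariance covers the other entries. ∎

Theorem 1 requires three more lemmas. For a $q\times q$ correlation matrix $R$ and an index $i$, represent $R_{-i}$ by unit vectors $v_k\in\mathbb R^{q-1}$, $k\neq i$, for instance the rows of its Cholesky factor. Define $\ell_i\in\mathbb R^{q-1}$ by $\langle\ell_i,v_k\rangle=r_{ik}$. Put $\Delta_i=\det R_{-i}$, and let $\Delta_{ik}$ be the determinant with both $i$ and $k$ removed. Then
$$
\det R=\Delta_i(1-|\ell_i|^2). \tag{6}
$$
The flip $F_{ki}$ fixes $R_{-i}$ and sends $\ell_i$ to $s_k\ell_i$.

Let $W_i$ be the group generated by the $s_k$, $k\ne i$. A subspace invariant under $s_k$ either contains $v_k$ or is orthogonal to it. It follows that $W_i$ acts irreducibly on the span of each block of $R_{-i}$.

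Call a law *rotatable* if, for every $i$, the conditional law of $\ell_i$ given $R_{-i}$ is $O(q-1)$-invariant. By its construction and permutation invariance, $U_{q,\delta}$ is rotatable.

**Lemma 2:** For $q\ge2$ and $0<\delta<1$, the only rotatable law on $\{\det R=\delta\}$ is $U_{q,\delta}$.

*Proof.* We use induction on $q$, the case $q=2$ being immediate. Let $q\ge3$. Since $\delta<1$, some $\ell_k$ is nonzero. On the event $\ell_k\ne0$, rotatability makes every entry of row $k$ nonzero almost surely. Hence all $\ell_i$, and then all entries, are almost surely nonzero, and $\delta<\Delta_i<1$.

The law of $R_{-i}$ is rotatable, because projections of a rotation-invariant vector are rotation invariant. Rotating a row preserves the determinant, so this remains true given $\Delta_i$. By induction, given $\Delta_i=d$, the matrix $R_{-i}$ has law $U_{q-1,d}$. By (6), $\ell_i$ is then independent of $R_{-i}$ and uniform on the sphere of squared radius $1-\delta/d$. The law of $R$ is thus determined by the law $\nu_i$ of $\Delta_i$.

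Let $P(d,\cdot)$ be the resulting law of $\Delta_k$ given $\Delta_i=d$. By permutation invariance of $U_{q-1,d}$, the kernel $P$ depends only on $q$ and $\delta$. We have $\nu_k=\nu_iP$ whenever $k\ne i$. Hence $\nu_1=\nu_3P=\nu_2$, and so $\nu_1=\nu_2P=\nu_1P$. It remains to show that $P$ has at most one stationary law.

Order the variables so that $k$ and $i$ come last, in that order. Given $\Delta_i=d$,
$$
\Delta_k=\Delta_{ik}\,(\delta/d+l_{ik}^2).
$$
Here $l_{ik}^2$ is independent of $\Delta_{ik}$ and has a positive density on $(0,1-\delta/d)$. By Lemma 1, the support of $\Delta_{ik}$ contains $1$. Therefore $P(d,\cdot)$ has a positive density on $(\delta/d,1)$.

Every stationary law consequently has a positive density on some interval $(c,1)$, so no two are mutually singular. If there were two distinct stationary laws, the positive and negative parts of their difference would give two mutually singular ones. ∎

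We next use the following theorem of Eaton and Perlman (1977): *if the closed subgroup of $O(m)$ generated by a set of reflections is infinite and irreducible, then it equals $O(m)$.*

**Lemma 3:** For $q\ge3$, a flip-invariant law without atoms on the connected correlation matrices of determinant $\delta$ equals $U_{q,\delta}$.

*Proof.* Let $\mathcal Q=\{\cos\pi a:a\in\mathbb Q\}$, a countable set containing $0$ and $1$. Let $E_i$ be the event that $R_{-i}$ is connected and has an entry outside $\mathcal Q$.

Since there are no atoms, almost surely some $r_{jk}\notin\mathcal Q$. Extend the edge $\{j,k\}$ to a spanning tree of the graph of $R$. As $q\ge3$, this tree has a leaf $i\notin\{j,k\}$, and then $E_i$ occurs. So $\bigcup_iE_i$ has probability one.

The conditional law of $\ell_i$ given $R_{-i}$ is invariant under $W_i$, and hence under its closure. On $E_i$ this group is irreducible and contains a rotation $s_js_k$ of infinite order. Its closure is therefore $O(q-1)$.

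Since $R$ is connected, $\ell_i\neq0$. Thus, almost surely on $E_i$, we have $r_{ik}\notin\mathcal Q$ for all $k\ne i$. This implies $E_k$ for every $k$. Each $E_k$ therefore has probability one, the law is rotatable, and Lemma 2 applies. ∎

The next lemma is the analogue for flips of the braid group results cited in the Introduction. We give a direct proof. Its last step is an argument of Vinberg, used by Dubrovin and Mazzocco (2000) and Michel (2006).

**Lemma 4:** A connected correlation matrix of size $q\ge3$ with a finite orbit $\mathcal O$ is a root matrix.

*Proof.* *Step 1: the groups $W_i$ are finite.* For $R\in\mathcal O$, the set $W_i\ell_i$ is finite. Because $R$ is connected, $\ell_i$ has a nonzero projection on the span of each block of $R_{-i}$. The orbit of this projection is finite, and by irreducibility it spans that subspace. So $W_i$ permutes a finite spanning set and is finite.

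As $q\ge3$, every $s_js_k$ has finite order. The numbers $2r_{jk}$ are therefore algebraic integers in a real cyclotomic field $K$. Fix $\tau\in\mathrm{Gal}(K/\mathbb Q)$.

*Step 2: $\tau(R_{-i})$ is positive definite for all $R\in\mathcal O$ and all $i$.* In the basis $(v_k)$, the reflection $s_k$ is $e_m\mapsto e_m-2r_{km}e_k$. The conjugate matrices $\tau(s_k)$, $k\ne i$, generate a finite real group, so they preserve an inner product $B$. Invariance under $\tau(s_k)$ gives $\tau(r_{km})=B(e_k,e_m)/B(e_k,e_k)$. All principal minors of the symmetric matrix $\tau(R_{-i})$ are thus positive.

*Step 3: $\tau(R)$ is positive definite.* Otherwise $\tau(\det R)<0$, since it is nonzero. The finite set $\tau(\mathcal O)$ is closed under the polynomial maps (2). Choose a matrix in this set, again called $R$, and an index $i$ that together minimize $\Delta_i$. By Step 2 we can define $v_k$, $\ell_i$ and the finite group $W_i$ as before. Equation (6) gives $|\ell_i|>1$.

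Write $\ell_i=\sum_k c_kv_k$. The flip $F_{ki}$ changes only the coordinate $c_k$, by $-2r_{ik}$, and $|r_{ik}|<1$ by Step 2. The average of $w\ell_i$ over $w\in W_i$ is fixed by every $s_k$, so it is zero. Hence, along some sequence of these flips, a coordinate $c_k$ vanishes or changes sign. At one end of that step $|c_k|<1$.

The matrix at that end lies in $\tau(\mathcal O)$ and has the same $R_{-i}$ and the same $|\ell_i|$. The squared distance of $\ell_i$ from the span of $\{v_m:m\ne i,k\}$ is $c_k^2\Delta_i/\Delta_{ik}$. Applying (6) to $R_{-k}$ gives
$$
\Delta_k=\Delta_{ik}(1-|\ell_i|^2)+c_k^2\Delta_i<\Delta_i,
$$
which contradicts minimality.

*Step 4.* Return to the original $R$. In the basis $v_1,\dots,v_q$, the elements of the group generated by $s_1,\dots,s_q$ have entries that are algebraic integers in $K$. For every $\tau$, their conjugates preserve the positive definite form $\tau(R)$ and are therefore uniformly bounded. Only finitely many integers of $K$ have all conjugates below a given bound, so the group is finite. ∎

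**Proof of Theorem 1:** Elementary priors are flip invariant by Lemma 1, and so are their mixtures.

Conversely, condition a nodewise symmetric prior on the following flip-invariant statistic: the diagonal of $\Omega$, the partition into blocks, the determinant of each block, which blocks are root matrices, and the orbits of those blocks. Given this statistic and all other blocks, the law of any one block is almost surely flip invariant.

A root block is then uniform on its orbit, and a block of size two has law $U_{2,\delta}$. Consider any other block of size $q\ge3$. An atom of an invariant probability has a finite orbit, so by Lemma 4 the law of this block has no atoms. By Lemma 3 it is $U_{q,\delta}$. None of these laws depends on the other blocks, so the blocks are conditionally independent. ∎

**Proof of Corollary 1:** Flips preserve Lebesgue measure, the diagonal and the determinant, which proves sufficiency.

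Conversely, under a density $R$ is almost surely connected and not a root matrix. By Theorem 1, its law given $(\mathrm{diag}\,\Omega,\det\Omega)$ is $U_{p,\det R}$. The same holds for a Wishart law with identity scale. The density of the prior relative to this Wishart law is therefore a function of $(\mathrm{diag}\,\Omega,\det\Omega)$, and so is the Wishart density itself. ∎

**Proof of Theorem 2:** (a) A nonzero entry $r$ of a root matrix lies in a connected $3\times3$ principal submatrix. The group of this submatrix has type $A_3$, $B_3$ or $H_3$, in which a product of two reflections has order at most five. Hence every off-diagonal entry of a root matrix satisfies
$$
1-r^2\in\mathcal S=\Big\{1,\ \tfrac34,\ \tfrac12,\ \tfrac{5-\sqrt5}8,\ \tfrac{5+\sqrt5}8\Big\}. \tag{7}
$$

Suppose that a set $C$ with $|C|\ge4$ carries a root block with positive probability. Then some root matrix on $C$, and with it every member of its orbit, has positive probability. Choose a connected triple in $C$, say $\{1,2,3\}$. For $\{j,k,m\}=\{1,2,3\}$, let $\rho_{jk}$ be the cosine of the angle between $v_{j|m}$ and $v_{k|m}$.

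We claim that $1-\rho_{jk}^2\in\mathcal S$. It suffices to treat $\rho_{23}\ne0$. By connectedness some further vector, say $v_4$, has a nonzero projection on $\mathrm{span}(v_1,v_2,v_3)$. By irreducibility, we can apply the flips $F_{14},F_{24},F_{34}$ to arrange that this projection is not parallel to $v_1$. Then $v_{2|1},v_{3|1},v_{4|1}$ lie in a single block of $(\Sigma_{C\setminus\{1\}})^{-1}$.

This standardized block has size at least three and takes a fixed value with positive probability. By Lemma 1 and Theorem 1 applied to $\Sigma_{C\setminus\{1\}}$, it is a root matrix. The claim follows from (7). It holds equally after any flips within $\{1,2,3\}$.

Put $a_{jk}=1-r_{jk}^2$ and $a'_{jk}=1-\rho_{jk}^2$, and let $\delta$ be the determinant of the triple. Since $\delta=a_{jm}a_{km}a'_{jk}$, all three ratios $a'_{jk}/a_{jk}$ equal
$$
\kappa=\delta/(a_{12}a_{13}a_{23}).
$$
The twenty ratios of ordered pairs of distinct elements of $\mathcal S$ are distinct. So if $\kappa\ne1$, the three $|r_{jk}|$ have a common value $r\in\{\cos\frac{2\pi}5,\frac12,\frac1{\sqrt2},\cos\frac\pi5\}$, and $|\rho_{jk}|=r/(1\pm r)$. The values of this expression below $1$ are $\sqrt5-2$, $1/3$, $\sqrt2-1$ and $1/\sqrt5$. None satisfies the claim. Thus $\kappa=1$ throughout the orbit of the triple.

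No entry of the triple is then zero. Indeed, if $r_{12}=0$, connectedness gives $r_{13}r_{23}\neq0$, so $\delta=1-r_{13}^2-r_{23}^2<a_{13}a_{23}$ and $\kappa<1$.

The flip $F_{31}$ preserves $\delta$, $a_{13}$ and $a_{23}$. Since $\kappa=1$ before and after, it also preserves $a_{12}$. By (2), $(r_{12}-2r_{13}r_{23})^2=r_{12}^2$, so $r_{12}=r_{13}r_{23}$. Then $\rho_{12}=0$, whence $a_{12}=a'_{12}=1$ and $r_{12}=0$, a contradiction. The statement about graphs now follows from Theorem 1 and Lemma 1.

(b) The map $x_k\mapsto-x_k$ changes the signs of the coefficients in (4) that involve $k$. Necessity thus follows from (a) and Theorem 1.

For sufficiency, we may average each elementary prior over these sign changes. They commute with flips, so the blocks stay independent and flip invariant. Coefficients between different blocks vanish, and it is enough to consider one block.

For a continuous block, changing the sign of $t_{jk}$ changes the sign of one off-diagonal entry of $L$ in the reversed order, which preserves $U_{q,\delta}$. For a block of size three, the sign changes of $t_{31}$ and $t_{32}$ are $F_{31}$ and $F_{32}$. That of $t_{21}$ is $F_{31}$ composed with $x_1\mapsto-x_1$. ∎

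**Proof of Corollary 2:** The penalty is invariant under the flips $F_{pi}$, and by relabeling under all flips. Apply Corollary 1 to the density proportional to $(1+e^{\phi})^{-1}$ times a Wishart density with identity scale. It shows that $\phi$ is almost everywhere a function of the diagonal and the determinant.

With the diagonal fixed and $R\sim U_{p,\delta}$, the variance of $\phi$ therefore vanishes for almost every diagonal and $\delta$. By Lemma 1 and continuity it vanishes for all of them, and $\phi$ is constant on each set with given diagonal and determinant.

Thus $\hat\Omega$ minimizes $\mathrm{tr}(S\Omega)$ on such a set. If $\hat\Omega$ is not diagonal, the gradient of $\log\det\Omega$ in the off-diagonal entries is nonzero there. Lagrange's condition gives $S_{jk}=\lambda(\hat\Omega^{-1})_{jk}$ for all $j\ne k$, and $\lambda\ne0$ because $S$ is not diagonal. ∎

**Proof of Theorem 3:** Under (ii), representation (5) holds in every order and all covariances are almost surely nonzero, which gives (i).

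Now assume (i). We follow the general method of conditioning on sufficient statistics and passing to the tail (Diaconis and Freedman, 1984; Lauritzen, 1988).

*Step 1: the finite marginals.* Almost surely, any two indices $i,j$ lie in a finite set $A$ with $|A|\ge4$ for which $\Sigma_A$ is connected. By Theorem 2, $\Sigma_A^{-1}$ is then a continuous block. If $i$ and $j$ are ordered last, $\sigma_{ij}$ is a nonzero multiple of the last off-diagonal entry of $L$, so it is almost surely nonzero. Hence every $\Sigma_p$ is almost surely connected, and for $p\ge4$ the matrix $\Omega_p=\Sigma_p^{-1}$ is a single continuous block.

The diagonal entries of $\Omega_p$ are $w_{pk}=u_k+\sum_{j=k+1}^pz_{jk}^2$. The definition of $U_{p,\delta}$, read in the reversed order, gives two facts.

(A) Given $(w_{pk},u_k)_{k\le p}$, the vectors $(z_{k+1,k},\dots,z_{pk})$, $k<p$, are independent and uniform on spheres of squared radius $w_{pk}-u_k>0$.

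(B) Let $p>n+2$. Given $(w_{pk})_{k\le p}$, the product $u_1\cdots u_n$, and $u_{n+1},\dots,u_p$, the vector $(\log u_k)_{k\le n}$ has a density on its hyperplane proportional to
$$
\prod_{k\le n}\Big(\frac{w_{pk}}{u_k}-1\Big)_+^{(p-k-2)/2}\ \propto\ \prod_{k\le n}u_k^{k/2}\Big(1-\frac{u_k}{w_{pk}}\Big)_+^{(p-k-2)/2}. \tag{8}
$$

*Step 2: the scales.* We use the Schoenberg–Freedman theorem (Kallenberg, 2005, Theorem 1.31): an infinite sequence whose finite segments are rotation invariant is i.i.d. centered normal given a random variance. By (A), it applies to each column $(z_{jk})_{j>k}$. The variance is positive, because $z_{k+1,k}\ne0$ almost surely. By the strong law,
$$
d_k=\lim_{p\to\infty}p/w_{pk}\in(0,\infty)\quad\text{exists almost surely}. \tag{9}
$$
Write $D=(d_1,d_2,\dots)$.

Let $f$ be a bounded continuous function of finitely many off-diagonal $z_{jk}$, and let $g$ be a bounded continuous function of finitely many of the $u_k$ and $w_{pk}/p$. Compute $E[fg]$ by conditioning as in (A), and let $p\to\infty$. Finitely many coordinates of the uniform vector in column $k$ converge in law to independent $N(0,1/d_k)$ variables. Bounded convergence then shows that
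$$
\text{given }D\text{ and all the }u_k,\text{ the }z_{jk}\ (j>k)\text{ are independent }N(0,1/d_k). \tag{10}
$$

*Step 3: the residual precisions given their product.* By (9), the right side of (8) converges to $\prod_k u_k^{k/2}e^{-d_ku_k/2}$. For large $p$ it is dominated by $\prod_k u_k^{k/2}e^{-d_ku_k/4}$, which is integrable on the hyperplane. Put
$$
\eta_k=\log(d_ku_k),\qquad Y_n=\eta_1+\dots+\eta_n,\qquad \mathcal T_n=\sigma(D,Y_n,\eta_{n+1},\eta_{n+2},\dots).
$$
Repeat the test function argument of Step 2 with (B) in place of (A). It shows that, given $\mathcal T_n$, the vector $(\eta_1,\dots,\eta_n)$ has law $Q_n(Y_n,\cdot)$. Here $Q_n(y,\cdot)$ has density proportional to $\prod_k\exp(k\eta_k/2-e^{\eta_k}/2)$ on the hyperplane $\sum\eta_k=y$.

For $b>0$, let $P_b$ be the law under which the $e^{\eta_k}\sim\chi^2_{b+k-1}$ are independent. For every $b$, $Q_n(y,\cdot)$ is the conditional law under $P_b$ given $Y_n=y$.

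*Step 4: limits of these conditional laws.* Let $\psi$ be the digamma function. The mean of $Y_n$ under $P_b$ is
$$
M_n(b)=\sum_{k\le n}\big\{\psi\big((b+k-1)/2\big)+\log2\big\},
$$
an increasing bijection from $(0,\infty)$ to $\mathbb R$. We claim that if $b_n\to b\in(0,\infty)$, possibly along a subsequence, then the finite-dimensional marginals of $Q_n(M_n(b_n),\cdot)$ converge to those of $P_b$.

Fix $m$. Let $h_n$ be the density of $\eta_{m+1}+\dots+\eta_n$ under $P_{b_n}$, and let $\mu_n$ be its mean. The marginal law of $(\eta_1,\dots,\eta_m)$ has a density relative to $P_{b_n}$ proportional to
$$
h_n\big(\mu_n+M_m(b_n)-Y_m\big)\big/h_n(\mu_n). \tag{11}
$$
The density $h_n$ is a convolution of log-concave densities, so it is log-concave. Its variance is at least $\sum_{m<k\le n}2/(b_n+k-1)$, which tends to infinity.

There are absolute constants $c,C>0$ such that every log-concave density with mean zero and variance one is at most $C$ everywhere and at least $c$ on $[-c,c]$ (Lovász and Vempala, 2007, Section 5). By concavity, its logarithm is Lipschitz on $[-c/2,c/2]$ with an absolute constant. Hence (11) is uniformly bounded and tends to $1$ pointwise. The first $m$ coordinates of $P_{b_n}$ converge to those of $P_b$ in total variation, and the claim follows.

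*Step 5: the degrees of freedom.* The $\sigma$-fields $\mathcal T_n$ decrease to a limit $\mathcal T_\infty$. By reverse martingale convergence, almost surely the finite-dimensional marginals of $Q_n(Y_n,\cdot)$ converge weakly to those of the conditional law $\Pi$ of $(\eta_k)$ given $\mathcal T_\infty$. Fix such an outcome and define $b_n$ by $M_n(b_n)=Y_n$.

The first marginal of $Q_n(y,\cdot)$ has a density proportional to $g(\eta_1)h(y-\eta_1)$, with $h$ positive and log-concave. It thus has a monotone likelihood ratio and is stochastically increasing in $y$.

If $b_n\to\infty$ along a subsequence, this monotonicity and Step 4 show that $e^{\eta_1}$ under $\Pi$ is stochastically larger than $\chi^2_B$ for every $B$. If $b_n\to0$ along a subsequence, it is stochastically smaller than $\chi^2_B$ for every $B>0$. Both are impossible, since $0<e^{\eta_1}<\infty$.

Every limit point $b$ of $(b_n)$ therefore lies in $(0,\infty)$, and Step 4 gives $\Pi=P_b$. The laws $P_b$ are distinct, so $b=\lim b_n$ exists. Both $b$ and $D$ are $\mathcal T_\infty$-measurable, so $(\eta_k)$ has law $P_b$ given $(b,D)$. Together with (10) this is (5), which proves (ii).

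*Step 6: permutation invariance.* By (9), a finite permutation of the variables permutes the $d_k$. For large $n$ it fixes $Y_n=\log(d_1\cdots d_n\det\Omega_n)$, so it fixes $b$. If the prior is permutation invariant, the $d_k$ are thus exchangeable given $b$, and de Finetti's theorem supplies $\mathcal G$. ∎
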